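# Non-Convex Compressed Sensing Using a Known Frequency Band

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many random time samples weighted $\ell_p$ minimization, $0<p\le1$, requires when the support estimate is a band of $B$ consecutive frequencies out of $N$ and $s$ active frequencies lie outside it. If $B/N\to\beta\in(0,1)$ and $s\le N^{1-c}$, uniform recovery has a sharp threshold at $B+(1+o(1))\frac{2p}{2-p}\frac{B(1-B/N)}{\log(N/s)}$ samples. Above the threshold the zero weight succeeds, and below it every weight fails. A single missed frequency therefore costs of order $N/\log N$ extra samples, compared with $O(\log N)$ extra Gaussian measurements. We also find the exact exponent of noise amplification outside the band.

## 1 Introduction

Compressed sensing reconstructs a sparse vector $x\in\mathbb C^N$ from $n<N$ measurements $y$ with $\|y-Ax\|_2\le\epsilon$. Two ways of lowering $n$ are to use a non-convex penalty [2, 16] and to discount the penalty on a support estimate $\widetilde T$ [6, 21]. Ghadermarzy, Mansour and Yılmaz [8] combined them in the decoder
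$$\triangle_{p,w}(A,y,\epsilon):=\operatorname*{argmin}_z\ \omega^p\|z_{\widetilde T}\|_p^p+\|z_{\widetilde T^c}\|_p^p\quad\text{s.t.}\quad\|Az-y\|_2\le\epsilon,\tag1$$
where $0\le\omega\le1$.

Their speech experiment keeps a random quarter of the time samples and takes $\widetilde T=\widetilde T^1\cup\widetilde T^2$. Here $\widetilde T^1$ is a low-frequency band and $\widetilde T^2$ is a smaller set inherited from the previous block. With their parameters there are about 512 samples per block and about 370 coefficients in the band, so most of the samples pay for the band itself. This raises a question. *How many further samples are needed to find the frequencies that the estimate missed, and how many of them does non-convexity save?*

For Gaussian matrices, each known coefficient costs one measurement and what remains is an ordinary sparse recovery problem. Random time samples behave differently. For a band of $B$ frequencies and $s$ missed frequencies, we prove that the threshold is
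$$n=B+(1+o(1))\,\frac{2p}{2-p}\cdot\frac{B\,(1-B/N)}{\log(N/s)}.\tag2$$
The cause is the fluctuation of the sampling density, which leaves many stretches of time sampled below the Nyquist rate. A band-limited signal can exploit these stretches to imitate a tone just outside the band.

In Section 2 we review earlier work. In Section 3 we state the results and compare them with weighted $\ell_1$ recovery and with Gaussian measurements. Sections 4 and 5 contain the proofs.

## 2 Previous Work

### Recovery by Weighted $\ell_p$ Minimization

Let $\delta_k$ denote the restricted isometry constants of $A$. The noiseless case of the main theorem of [8] reads as follows.

**Theorem 1** ([8]). *Let $0<p<1$, let $x\in\mathbb R^N$ have $k$ nonzero entries, and let $|\widetilde T|=\rho k$ and $|\widetilde T\cap\operatorname{supp}x|=\alpha\rho k$. Suppose that for some $a\in\frac1k\mathbb Z$ with $a>1$ and $a\ge(1-\alpha)\rho$,*
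$$\delta_{ak}+\Lambda\,\delta_{(a+1)k}<\Lambda-1,\qquad\Lambda:=\frac{a^{2/p-1}}{\big(\omega^p+(1-\omega^p)(1+\rho-2\alpha\rho)^{1-p/2}\big)^{2/p}}.$$
*Then $\triangle_{p,w}(A,Ax,0)=x$.*

**Remark 2.** The hypothesis forces $n>2k$. Ge, Chen and Ng [7] later obtained conditions of lower order. However, no restricted isometry constant of order proportional to $N$ stays away from $1$ in the regime (2). The sample set has gaps of length of order $\log N$, and a Dirichlet kernel can hide in such a gap. The general bound of $O(k\log^2k\log N)$ Fourier samples [9] is also vacuous here.

### Recovery with Zero Weights

For $p=1$ and $\omega=0$, (1) is the method of Vaswani and Lu [21]. Bandeira, Scheinberg and Vicente [1] analyzed it by projecting out the columns indexed by $\widetilde T$, and we use the same reduction. For a fixed $\widetilde T$, order $|\widetilde T|+s\log(N/s)$ Gaussian measurements suffice [1, 12]. We know of no earlier sharp threshold for Fourier sampling with a known band, for any $p$.

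### Vandermonde Matrices and Potential Theory

Tucci and Whiting [20] used a Brownian limit of the logarithmic potential to show that square random Vandermonde matrices are very badly conditioned. Shah and Urschel [18] study the worst-case exponential conditioning of Fourier submatrices with consecutive columns. Our problem concerns slightly tall random matrices, and what remains of the other columns after the band is projected out.

The description of discrete extremal polynomials by a constrained energy problem goes back to Rakhmanov [14]. Our obstacle problem is that of a divisible sandpile [11] with long-range redistribution, as in [3]. Lemma 13 is a version of the outlier removal lemma of Dunagan and Vempala [4].

## 3 Main Results

Write $e(u):=e^{2\pi iu}$ and $(Fx)(t):=N^{-1/2}\sum_{j\in\mathbb Z_N}x_je(jt/N)$. Let $A$ consist of the rows of $F$ indexed by a uniformly random set $\Omega\subset\mathbb Z_N$ of size $n$. Let $\widetilde T^1$ be a band of $B$ cyclically consecutive frequencies. Shifting the band only multiplies the rows of $A$ by unimodular numbers, so we take
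$$\widetilde T^1=\{-B,\dots,-1\},\qquad(\widetilde T^1)^c=\{0,\dots,D-1\},\qquad D:=N-B.$$
Throughout, $\beta\in(0,1)$ and $\lambda>0$ are fixed, $N\to\infty$, and
$$\frac BN\to\beta,\qquad n=B+(\lambda+o(1))\frac N{\log N},\qquad\kappa:=\frac{\beta(1-\beta)}\lambda.\tag3$$
"With high probability" means with probability tending to one.

### 3.1 Weighted $\ell_p$ Minimization with a Known Band

**Theorem 3.** *Fix $0<p\le1$ and $0<c<1$. Let $s\ge1$ satisfy $\log s/\log N\to\theta\in[0,1)$, and put*
$$\lambda_*:=\frac{2p}{2-p}\cdot\frac{\beta(1-\beta)}{1-\theta}.$$
*For each fixed $\eta>0$, the following hold with high probability, simultaneously for all $\widetilde T=\widetilde T^1\cup\widetilde T^2$ with $|\widetilde T^2|\le N^{1-c}$.*

*(i) Suppose $\lambda>\lambda_*$ and $\omega=0$. For all $x\in\mathbb C^N$, all $S$ with $|S|\le s$ and all $y$ with $\|y-Ax\|_2\le\epsilon$, every minimizer $x^*$ of (1) satisfies*
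$$\|(x^*-x)_{(\widetilde T^1)^c}\|_2^p\le N^{p\kappa+\eta}\Big(\epsilon^p+N^{\frac p2-1}\|x_{(\widetilde T\cup S)^c}\|_p^p\Big).\tag4$$
*If $\epsilon=0$ and $\|x_{\widetilde T^c}\|_0\le s$, then $x$ is the unique minimizer.*

*(ii) Suppose $\lambda<\lambda_*$. Then there is an $x$ with $\|x_{\widetilde T^c}\|_0\le s$ that is not a minimizer of (1), with $y=Ax$ and $\epsilon=0$, for any $\omega\in[0,1]$.*

**Remark 4.** The set $\widetilde T^2$ may depend on $\Omega$ and on $x$. Its accuracy plays no role: only the number of missed frequencies matters.

**Remark 5.** The theorem is asymptotic and concerns global minimizers. It idealizes the experiment of [8], which uses the cosine transform and a set $\widetilde T^2$ of size $n/16$.

Theorem 3 follows from a result on singular values.

**Definition 6.** Let $\tau_k$ be the minimum of $\|A(g+h)\|_2$ over all $g$ supported in $\widetilde T^1$ and all $k$-sparse unit vectors $h$ supported outside $\widetilde T^1$. Let $d_b$ be the distance from a column of $A$ to the span of the $b$ columns preceding it. This distance is the same for every column and is nonincreasing in $b$.

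**Theorem 7.** *For fixed $0<c<1$ and $\eta>0$, with high probability*
$$N^{-\kappa-\eta}\le\tau_{N^{1-c}}\le\tau_1\le d_B\le N^{-\kappa+\eta}.$$

**Remark 8.** Thus $N^{1-c}$ arbitrary tones can be imitated by the band no better, up to a factor $N^{o(1)}$, than the one tone next to it. The noise exponent in (4) is optimal for every decoder, even when $s=1$. Indeed, scale the vector attaining $\tau_1$ so that $\|Ax\|_2=\epsilon$. Then both $x$ and $-x$ are consistent with $y=0$.

### 3.2 Comparison with Weighted $\ell_1$ Recovery

The samples needed beyond the band are fewer than for weighted $\ell_1$ minimization by the factor $p/(2-p)$. For the exponent $p=1/2$ used in the experiments of [8], this factor is $1/3$. Between the two thresholds, weighted $\ell_p$ minimization recovers every signal in the class, while weighted $\ell_1$ minimization fails for every weight. This separates the decoders themselves, where [8] compared their sufficient conditions.

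### 3.3 Comparison with Gaussian Measurements

Take $\widetilde T=\widetilde T^1$. Projecting $B$ columns out of a Gaussian matrix leaves a Gaussian matrix with $n-B$ rows, so $n=B+O(s\log(N/s))$ measurements suffice. For prime $N$, any $B+2s$ time samples determine $x$, because all minors of $F$ are nonzero [19]. The term of order $N/\log N$ in (2) is therefore a conditioning effect of random Fourier sampling. No fixed $p>0$ removes it.

## 4 Proof of Theorem 3

We assume Theorem 7. Note that $\lambda-\lambda_*$ has the same sign as $(1-\frac p2)(1-\theta)-p\kappa$.

**(i)** Fix a small $\eta'\in(0,c)$, and put $k=\lceil N^{1-\eta'}\rceil$ and $\tau=\tau_{2k}\ge N^{-\kappa-\eta'}$. Let $x^*$ be feasible with objective at most that of $x$, and let $h=(x^*-x)_{(\widetilde T^1)^c}$. Let $S_1$ consist of $\widetilde T^2$ and the positions of the $k$ largest entries of $h_{\widetilde T^c}$. Since $\|A\|=1$,
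$$\tau\|h_{S_1}\|_2\le2\epsilon+\|h_{S_1^c}\|_2,\qquad\|h_{S_1^c}\|_2\le k^{\frac12-\frac1p}\|h_{\widetilde T^c}\|_p.$$
The triangle inequality for $\|\cdot\|_p^p$ and Hölder's inequality give
$$\|h_{\widetilde T^c}\|_p^p\le2s^{1-\frac p2}\|h\|_2^p+2\|x_{(\widetilde T\cup S)^c}\|_p^p.$$
Consequently
$$\|h\|_2^p\le(2/\tau)^p\Big((2\epsilon)^p+2(s/k)^{1-\frac p2}\|h\|_2^p+2k^{\frac p2-1}\|x_{(\widetilde T\cup S)^c}\|_p^p\Big).$$
For small $\eta'$ the coefficient of $\|h\|_2^p$ on the right tends to zero, and (4) follows. In the exact case $h=0$. Then $x^*=x$, because the Vandermonde matrix $A_{\widetilde T^1}$ is injective.

**(ii)** Let $\Pi$ be the orthogonal projection onto $(\operatorname{range}A_{\widetilde T})^\perp$, and let $Z=\Pi A_{\widetilde T^c}$. From $AA^*=I$ we get $ZZ^*=\Pi$.

Let $S$ consist of the first $s$ elements of $\{0,\dots,D-1\}\setminus\widetilde T$. Each of the $B$ indices preceding an element of $S$ lies in $\widetilde T$ or is an earlier element of $S$. By Gram–Schmidt, the product of the singular values of $Z_S$ is at most $d_B^s$. Each of them is at least $\tau:=\tau_{s+N^{1-c}}$. Hence at least $\lceil s/2\rceil$ of them are at most $d_B^2/\tau=N^{-\kappa+o(1)}$.

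Take the span of $\lceil s/2\rceil$ corresponding right singular vectors, and let $h$ be an extreme point of its intersection with the $\ell_\infty$ unit ball. At least $\lceil s/2\rceil$ entries of $h$ have modulus one. Otherwise a nonzero vector of the span would vanish on all such entries, and $h$ could be perturbed in both directions. Therefore $\|h\|_p^p\ge s/2$ and $\|Zh\|_2\le\sqrt s\,N^{-\kappa+o(1)}$.

The vector $h'=Z^*Zh$ is supported outside $\widetilde T$ and satisfies $Zh'=Zh$. For large $N$,
$$\|h'\|_p^p\le N^{1-\frac p2}s^{\frac p2}N^{-p\kappa+o(1)}<s/2.$$
Since $Zh'=Zh$, some $g$ supported in $\widetilde T$ satisfies $A(g+h)=Ah'$. For every $\omega$, the vector $h'$ has a smaller objective than $x=g+h$. ∎

## 5 Proof of Theorem 7

The quantities $\tau_k$ and $d_B$ increase with $\Omega$. A uniform set of size (3) can be sandwiched, with high probability, between Bernoulli sets with slightly smaller and slightly larger $\lambda$. We may therefore assume that each $t$ belongs to $\Omega$ independently with probability
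$$q=B/N+\gamma_0,\qquad\gamma_0=\lambda/\log N.$$
Let $\chi$ be the indicator of the *missing* samples, and put $\zeta=\chi-(1-q)$ and $v=q(1-q)$. We use the same notation for independent patterns on $\mathbb Z$ or on a shorter cycle $\mathbb Z_m$. Functions on a cycle are extended periodically.

Sections 5.1 and 5.2 compute the constant $\kappa$. Section 5.3 proves the upper bound, and Sections 5.4–5.6 prove the lower bound. Besides standard concentration inequalities, we use two published results.

**Strong approximation** (Komlós, Major and Tusnády [10], with uniform constants by Sakhanenko [17]). Independent, identically distributed, centered variables with $|\zeta(t)|\le1$ and variance $v$ can be coupled with a Brownian motion $W$ of variance $v$ so that
$$\mathbb E\sup_{0\le x\le1}\Big|m^{-1/2}\sum_{0\le t<mx}\zeta(t)-W(x)\Big|\le Cm^{-1/2}\log m.$$

**The Rudelson–Vershynin bound** ([15], combined with symmetrization; for complex vectors see [13] or [5, Section 12.5]). Let $z_i\in\mathbb C^N$ be at most $N$ independent random vectors with $\|z_i\|_\infty\le N^{-1/2}$ and $\sum_i\mathbb Ez_iz_i^*\preceq I$. If $k\log^4N\le N$, then
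$$\mathbb E\sup_{\|u\|_0\le k,\ \|u\|_2=1}\Big|\sum_i\big(|\langle u,z_i\rangle|^2-\mathbb E|\langle u,z_i\rangle|^2\big)\Big|\le C\sqrt{k/N}\,\log^2N.$$

### 5.1 An Obstacle Problem

On $\mathbb Z_m$, write $\hat\nu(k)=\sum_t\nu(t)e(-kt/m)$ and let $\operatorname{av}\nu$ be the average of $\nu$. Define
$$\mathcal Lu(t)=\sum_{j\in\mathbb Z\setminus\{0\}}\frac{u(t)-u(t+j)}{\pi^2j^2},\qquad K_m(x)=\sum_{k=1}^{m-1}\frac{\cos2\pi kx}k,\qquad K\nu(t)=\sum_{t'\in\mathbb Z_m}K_m\Big(\frac{t-t'}m\Big)\nu(t').$$
On $e(kt/m)$, $0<k<m$, the operator $\mathcal L$ has eigenvalue $2\frac km(1-\frac km)$, and $K$ has the reciprocal eigenvalue. Both annihilate constants. Hence, for real functions,
$$K\mathcal Lu=\mathcal LKu=u-\operatorname{av}u,\qquad\mathcal E(\nu):=\langle K\nu,\nu\rangle=\sum_{k=1}^{m-1}\frac{|\hat\nu(k)|^2}k.\tag5$$
For $t\not\equiv0$, the logarithmic series gives
$$\log|1-e(t/m)|=-K_m(t/m)-\varrho(t),\qquad\varrho(t)=\int_0^1\operatorname{Re}\frac{x^{m-1}\,dx}{1-x\,e(t/m)}\ge0.\tag6$$
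Summing under the integral gives $\sum_{t\ne0}\varrho(t)=K_m(0)-\log m\le1$.

The kernels $\sum_{1\le k<L}e(kx)/k$ with $L\le m$, their real parts and their Fejér means have supremum and total variation $O(\log m)$. So if $k_0$ is a translate of one of them, and $\nu$ is a signed measure on $[0,1)$, integration by parts gives
$$\Big|\int k_0\,d\nu\Big|\le C\log m\cdot\sup_x|\nu([0,x])|.\tag7$$

For $\mu\ge0$ on $\mathbb Z_m$, let the *rounding* $\mu^\circ$ be the function whose partial sums on $\{0,\dots,m-1\}$ are the integer parts of those of $\mu$. It is nonnegative, integer valued, and zero wherever $\mu$ is. By (7), $\|K(\mu^\circ-\mu)\|_\infty\le C\log m$.

For $r>0$, put
$$\Psi(r)=\min\Big\{\mathcal E(\chi+\mu):\ \mu\ge0,\ \sum\mu=r\Big\}.$$
Let $\mu_r$ be the minimizer, and let $u_r=K(\chi+\mu_r)-\min K(\chi+\mu_r)$. The optimality conditions and (5) give
$$u_r\ge0,\qquad u_r\mu_r=0,\qquad\mathcal Lu_r=\zeta-\operatorname{av}\zeta+\mu_r-r/m.\tag8$$
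Expanding $\mathcal E$ around $\chi+\mu_r$ shows that $\Psi(r')\ge\Psi(r)-2(r'-r)\operatorname{av}u_r$ for all $r'>0$. Thus
$$2(r'-r)\operatorname{av}u_{r'}\le\Psi(r)-\Psi(r')\le2(r'-r)\operatorname{av}u_r\qquad(r<r').\tag9$$

We now approximate $u_r$ by a local function of $\chi$. Let $\gamma>0$ be small, and put $\ell=\lceil\gamma^{-6}\rceil$ and $\gamma^\pm=\gamma\pm\gamma^{3/2}$. Assume $m\ge2\ell$. For an interval $I\subset\mathbb Z$ of length $\ell$, let $u_I$ minimize $\frac12\langle\mathcal Lu,u\rangle-\langle\zeta-\gamma,u\rangle$ over nonnegative $u$ supported in $I$. Then $\mathcal Lu_I\ge\zeta-\gamma$ on $I$, with equality where $u_I>0$. Summing over all such intervals, set
$$U=U_\gamma=\frac1\ell\sum_Iu_I,\qquad M(\gamma)=\mathbb EU_\gamma(0).$$
The value $U(t)$ depends only on $\chi$ in $(t-\ell,t+\ell)$. In particular, $M(\gamma)$ does not depend on $m$.

Call $\chi$ *regular* if every sum of at most $\ell$ consecutive values of $\zeta$ has modulus at most $\ell^{2/3}$. This implies $|\operatorname{av}\zeta|\le\gamma^2$. By Hoeffding's inequality, regularity fails with probability at most $2m\ell\exp(-2\gamma^{-2})$.

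**Lemma 9.** *We always have $0\le U\le C\ell\log\ell$. If $\gamma$ is small and $\chi$ is regular, then $\mathcal LU\ge\zeta-\gamma^+$ and*
$$u_{r'}\le U\le u_r\qquad\text{whenever }r\le\gamma^-m\text{ and }r'\ge\gamma^+m.$$

*Proof.* Any bounded $u\ge0$ with $\mathcal Lu\ge\zeta-\gamma$ on $I$ dominates $u_I$. Otherwise $u_I-u$ has a positive maximum at a point where $u_I>0$. There $\mathcal L(u_I-u)\le0$, although $\mathcal L$ is positive at the maximum of a nonconstant function. By (8), this comparison gives $U\le u_r$.

Extend $\zeta|_I$ to a function $\zeta'$ with $\zeta'(t+\ell)=-\zeta'(t)$, and compare $u_I$ with $K\zeta'-\min K\zeta'$ on $\mathbb Z_{2\ell}$. By (7), $u_I\le C\ell\log\ell$ always, and $u_I\le C\ell^{2/3}\log\ell$ in the regular case.

Exactly $\min(|j|,\ell)$ intervals contain $t+j$ but not $t$. So in the regular case
$$\mathcal LU\ge\zeta-\gamma-\frac{C\ell^{2/3}\log\ell}\ell\sum_{j\ne0}\frac{\min(|j|,\ell)}{j^2}\ge\zeta-\gamma-\tfrac12\gamma^{3/2}.$$
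At a positive maximum of $u_{r'}-U$ we would have $\mu_{r'}=0$. Then $\mathcal L(u_{r'}-U)<0$ there by (8), which is impossible. ∎

### 5.2 The Constant

**Proposition 10.** *As $\gamma\to0$, we have $\gamma M(\gamma)=v+o(1)$, uniformly for $q$ in compact subsets of $(0,1)$.*

*Proof.* We show that the minimal energy depends essentially only on $r/\sqrt m$, and then read off its slope from a rough estimate.

Put $G_m(x)=m^{-1/2}\sum_{t\in\mathbb Z_m}\zeta(t)K_m(x-t/m)$ and
$$\psi_m(y)=\frac{\mathbb E[\Psi(y\sqrt m)-\mathcal E(\chi)]}m=\mathbb E\min_\nu\Big\{\sum_{k=1}^{m-1}\frac{|\hat\nu(k)|^2}k+2\int G_m\,d\nu\Big\}.$$
Here $\nu$ ranges over positive measures of mass $y$ on the grid $\frac1m\mathbb Z/\mathbb Z$.

Let $S_J$ be the Fejér operator, with multiplier $(1-|k|/J)_+$. Each value of $G_m-S_JG_m$ is a linear form in $\zeta$ whose squared coefficients sum to at most $\sum_{k\ge1}\min(1/J,1/k)^2\le C/J$. Hoeffding's inequality on a grid of $O(m)$ points therefore gives
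$$\mathbb E\|G_m-S_JG_m\|_\infty\le CJ^{-1/2}\log m.$$

*Step 1: for $m\le m_*$,*
$$|\psi_m(y)-\psi_{m_*}(y)|\le Cy\,m^{-1/2}\log^2m_*.\tag{10}$$
Take $J=\lfloor m/2\rfloor$, and couple the two patterns to the same Brownian motion. Since $S_JK_m=S_JK_{m_*}$, (7) gives $\mathbb E\|S_J(G_m-G_{m_*})\|_\infty\le Cm^{-1/2}\log^2m_*$.

Let $\{m_1,m_2\}=\{m,m_*\}$, and let $\nu$ be a competitor on the $m_1$-grid. Define $\nu'$ on the $m_2$-grid by the weights $(S_J\nu)(t/m_2)/m_2$. It is positive and has mass $y$. Its quadratic term is
$$\sum_{1\le k<J}\Big(1-\frac kJ\Big)^2\Big(\frac1k+\frac1{m_2-k}\Big)|\hat\nu(k)|^2\le\sum_{1\le k<J}\frac{|\hat\nu(k)|^2}k.$$
Moreover $\int S_JG_{m_1}\,d\nu'=\int S_J^2G_{m_1}\,d\nu$, so
$$\int G_{m_2}\,d\nu'-\int G_{m_1}\,d\nu\le y\|G_{m_2}-S_JG_{m_1}\|_\infty+2y\|G_{m_1}-S_JG_{m_1}\|_\infty.$$
Taking expectations proves (10).

*Step 2: for $\log^2m\le y\le\sqrt m/\log^2m$,*
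$$\psi_m(y)=-2v\log y+O(\log\log m).\tag{11}$$
For the lower bound, replace $G_m$ by $S_JG_m$ with $J=\lceil y^2\log^2m\rceil$, at an expected cost of $O(1)$. Completing squares bounds the minimum below by $-\sum_{1\le k<J}|\hat\zeta(k)|^2/(mk)$, and $\mathbb E|\hat\zeta(k)|^2=vm$.

For the upper bound, take $J=\lfloor y^2/\log^2m\rfloor$, and let $\zeta_J$ be the projection of $\zeta$ onto the frequencies $0<|k|\le J$. By Hoeffding's inequality, $\mu=y/\sqrt m-\zeta_J$ is nonnegative except with probability at most $me^{-\log^2m}$. When it is nonnegative, it lowers the energy by at least $\sum_{1\le k\le J}|\hat\zeta(k)|^2/k$. Otherwise a constant $\mu$ leaves the energy unchanged. This proves (11).

*Step 3.* Fix $\eta>0$, and put $m_*=\lceil\gamma^{-20}\rceil$ and $y_i=(1+\eta)^i\gamma^{-4}$. Consider the indices $i\ge0$ with $y_{i+1}\le\gamma^{-8}$.

Apply (9) and Lemma 9 with $r=y_i\sqrt m$ and $r'=y_{i+1}\sqrt m$, once for $m=\lceil(y_{i+1}/\gamma^-)^2\rceil$ and once for $m=\lfloor(y_i/\gamma^+)^2\rfloor$. Irregular patterns contribute $o(1)$, because $0\le\Psi\le m^2$ and $U\le C\ell\log\ell$. By (10), replacing $m$ by $m_*$ also costs $o(1)$. Uniformly in $i$, we obtain
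$$\Big(\frac{2\eta}{1+\eta}-o(1)\Big)\gamma M(\gamma)-o(1)\le\psi_{m_*}(y_i)-\psi_{m_*}(y_{i+1})\le(2\eta+o(1))\gamma M(\gamma)+o(1).$$
There are of order $\log(1/\gamma)$ indices. By (11), the average of the middle expression over them is $2v\log(1+\eta)+o(1)$. Let $\gamma\to0$ and then $\eta\to0$. ∎

We say that an event has *overwhelming probability* if it fails with probability $O(N^{-a})$ for every $a$. Suppose that $\gamma$ is a fixed multiple of $1/\log N$, and that $m$ lies between a fixed positive power of $N$ and $N$. Changing one value of $\chi$ changes each $\hat U(k)$ by at most $C\ell^2\log\ell$. By the bounded differences inequality and Proposition 10, with overwhelming probability
$$\chi\text{ is regular},\qquad\operatorname{av}U=(1+o(1))\,v/\gamma,\qquad|\hat U(k)|\le m^{2/3}\quad(0<k<m).\tag{12}$$

### 5.3 The Upper Bound

Take $m=N$. Let $\mathcal D_b$ be the Gram determinant of $b$ consecutive columns of $A$, and suppose that $r=|\Omega|-b$ is positive and $O(N/\log N)$. We claim that
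$$\log\mathcal D_b=c_\Omega-\Psi(r)+o(N),\tag{13}$$
where $c_\Omega$ does not depend on $b$.

By the Cauchy–Binet and Vandermonde formulas,
$$\mathcal D_b=\sum_{Y\subset\Omega,\ |Y|=b}N^{-b}\prod_{t,t'\in Y,\ t\ne t'}|e(t/N)-e(t'/N)|.$$
By (6), the logarithm of a summand is
$$-\mathcal E(1_Y)+b\,(K_N(0)-\log N)-\sum_{t,t'\in Y,\ t\ne t'}\varrho(t-t')=-\mathcal E(\chi+1_{\Omega\setminus Y})+c_\Omega+O(r).$$
There are $e^{o(N)}$ summands, which gives "$\le$" in (13).

For the reverse inequality, note that $\mathcal Lu_r\le0$ wherever $\mu_r>0$, since $u_r$ is minimal there. At such points $\chi+\mu_r\le1-b/N<1$. Hence $\mu_r^\circ=1_{\Omega\setminus Y}$ for one of the sets $Y$ above.

The difference $\nu=\mu_r^\circ-\mu_r$ has sum zero, and $K(\chi+\mu_r)$ is constant on its support. Therefore $\mathcal E(\chi+\mu_r^\circ)=\Psi(r)+\mathcal E(\nu)$. The partial sums $\nu_1$ of $\nu$ are bounded by one, and $|\hat\nu(k)|\le\frac{2\pi k}N|\hat\nu_1(k)|$. So
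$$\mathcal E(\nu)\le2\pi\|\nu\|_2\|\nu_1\|_2\le2\pi\sqrt{2rN}=o(N).$$
This proves (13).

With high probability, $r:=|\Omega|-B=(1+o(1))\gamma_0N$. Fix $\eta>0$ and let $b_0=\lfloor\eta\gamma_0N\rfloor$. Since $d_b^2=\mathcal D_{b+1}/\mathcal D_b$ is nonincreasing, (13), (9) and Lemma 9 give
$$2b_0\log d_B\le\log\frac{\mathcal D_B}{\mathcal D_{B-b_0}}\le-2b_0\operatorname{av}U_{(1+2\eta)\gamma_0}+o(N).$$
By (12), $d_B\le N^{-\kappa/(1+2\eta)+o(1)}$. This is the upper bound in Theorem 7.

We also record a crude bound inside the band. For $b=B$, the set $Y$ constructed above satisfies $\|K1_Y\|_\infty\le\|u_r\|_\infty+C\log N=O(\log^7N)$, because $u_r\le U_{\gamma_0/2}$. By (6), every product $\prod_{t'\in Y\setminus\{t\}}|e(t/N)-e(t'/N)|$ is then $\exp(O(\log^7N))$. Lagrange interpolation from $Y$ shows that, with high probability,
$$\|g\|_2\le e^{\log^8N}\|Ag\|_2\qquad\text{for all }g\text{ supported in }\widetilde T^1.\tag{14}$$

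### 5.4 Filters Supported on the Samples

From now on, fix a small $\eta>0$ and put $m=\lfloor N^\eta\rfloor$ and $R=m^5$. We write $a\lesssim b$ if $a\le N^{C\eta}b$ for large $N$, with $C$ depending only on $\beta$ and $\lambda$. A quantity is *negligible* if it is $O(\exp(-N^{c'}))$ for some $c'>0$. Since $\eta$ is arbitrary, it remains to prove that, with high probability,
$$\tau_{N/m^{60}}\gtrsim N^{-\kappa}.$$

Norms of polynomials below are supremum norms on the unit circle. Let $L=\lceil m^{1/4}\rceil$.

**Lemma 11.** *Let $\gamma$ be a fixed multiple of $1/\log N$, and let $\chi$ be a pattern on $\mathbb Z_m$ with $q$ in a compact subset of $(0,1)$. With overwhelming probability there is a polynomial $P$ that vanishes at $e(t/m)$ whenever $\chi(t)=1$ and satisfies*
$$P(z)=1+O(z^L),\qquad\deg P\le(1-q+(1+o(1))\gamma)\,m,\qquad\|P\|\le m^Ce^{(1+o(1))v/\gamma},$$
*where $C$ is absolute.*

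*Proof.* Assume (12). By Lemma 9, $\nu:=\mathcal LU+1-q+\gamma^+\ge\chi$. Put
$$\nu'=\chi+(\nu-\chi)^\circ,\qquad P_0(z)=\prod_{t\in\mathbb Z_m}(1-z\,e(-t/m))^{\nu'(t)}.$$
Its degree is at most $(1-q+\gamma^+)m<m$. By (5)–(7), at the $m$-th roots of unity
$$\log|P_0|\le-K\nu'\le\operatorname{av}U+C\log m.$$
These values bound the coefficients, so $\|P_0\|\le m^Ce^{\operatorname{av}U}$.

Next, $1/P_0=e^V+O(z^L)$, where $V(z)=\sum_{1\le k<L}\hat\nu'(k)z^k/k$. We have $|\hat\nu(k)|\le\frac{2k}m|\hat U(k)|\le2km^{-1/3}$. With (7), this gives $\|V\|\le C\log m$. Multiply $P_0$ by the Taylor polynomial of $e^V$ of degree $L-1$, whose norm is at most $Lm^C$. The product is the required $P$. ∎

A *filter* is a finitely supported $X:\mathbb Z\to\mathbb C$. Its transform is $\hat X(\xi)=\sum_tX(t)e(-\xi t)$, with $\xi$ taken modulo one. Write $e_\xi(t)=e(\xi t)$.

Fix a smooth $\varphi\ge0$ supported in $(0,1)$, with integral one and with Fourier transform satisfying $|\hat\varphi(u)|\le Ce^{-\sqrt{|u|}}$. Put $\phi_k(t)=\varphi(t/k)/k$. For real $y$, Poisson summation gives
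$$\sum_{t\in\mathbb Z}\phi_k(t-y)e(\xi t)=\sum_{\xi'\in\xi+\mathbb Z}\hat\varphi(-k\xi')e(\xi'y).\tag{15}$$
For $k\ge m$, this is negligible when $\operatorname{dist}(\xi,\mathbb Z)\ge m^{1/4}/(2k)$. At $\xi=0$ it equals one up to a negligible error.

Apply Lemma 11 with $\gamma=(1-2\eta)\gamma_0$ to the word $(\chi(a+t))_{0\le t<m}$. With overwhelming probability it gives a polynomial $P_a$ with the prescribed zeros and
$$P_a=1+O(z^L),\qquad\deg P_a\le(D/N-\eta\gamma_0)m,\qquad\|P_a\|\lesssim N^\kappa.\tag{16}$$
Call such a word *proper*. Choose $P_a$ by a fixed rule depending only on the word, and put $P_a=1$ for other words. Define
$$\Theta(t)=\sum_{a\in\mathbb Z}\phi_m(t-a)\,P_a\big(e((t-a)/m)\big).$$
This construction commutes with translations. The value $\Theta(t)$ depends only on $\chi$ in $(t-m,t+m)$, and $|\Theta|\lesssim N^\kappa$. If the words containing $t$ are proper and $\chi(t)=1$, then $\Theta(t)=0$.

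Up to a negligible constant, $\Theta-1$ is the same sum with $P_a-1$ in place of $P_a$. By (15) and (16), each of its terms has negligible transform outside $[\frac12m^{-3/4},\,D/N-\frac12\eta\gamma_0]$. Hence the following hold for every pattern.

* **(F1)** $\phi_m*\Theta-1$ is negligible.
* **(F2)** For $k\in\{m^3,m^5\}$ and real $y$, the transform of $\phi_k(\cdot-y)(\Theta-1)$ is negligible outside $[1/m,\,D/N-\frac13\eta\gamma_0]$.

Here and below we use that $\gamma_0$ exceeds every fixed negative power of $m$.

Call a filter $X$ *admissible* for $\chi$ if it is supported in $\{t\in[0,R):\chi(t)=0\}$, if $\|X\|_2\lesssim N^\kappa$, and if $\hat X$ is negligible on the band $[-B/N,0]$.

**Lemma 12.** *For each $\xi\in[m^{-4},D/(2N)]$, with probability at least $m^{-3}$ there is an admissible $X$ with $|\hat X(\xi)|\gtrsim1$.*

*Proof.* If $\xi\le2m^{-1/2}$, then $X=e_\xi\phi_R\Theta$ works with overwhelming probability, by (15) and (F2).

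Otherwise, choose an integer $j\ge0$ with $\xi_0:=\xi-j/m\in[m^{-1/2},2m^{-1/2}]$. For a word on $\mathbb Z_m$, let $P$ satisfy (16), and let $P_{\le j}$ be its truncation to degree $j$.

Apply Lemma 11 also to the complementary word, with $\gamma=1/(\eta\log N)$. This gives a polynomial $\widetilde P$ vanishing at the *sampled* points, with $\widetilde P(0)=1$, $\|\widetilde P\|\lesssim1$ and degree at most $(\beta+o(1))m$. Since $\deg(P_{\le j}\widetilde P)<m$,
$$1=\frac1m\sum_{\chi(t)=1}(P_{\le j}\widetilde P)(e(t/m)).$$
Thus $|P_{\le j}(e(t_0/m))|\gtrsim1$ at some missing point $t_0$.

The polynomial $P^\flat(z)=P(z)/(1-z\,e(-t_0/m))$ vanishes at all other missing points and has norm at most $m^2\|P\|$. Its $j$-th coefficient has modulus $|P_{\le j}(e(t_0/m))|\gtrsim1$. Averaging over $0\le a<m$, we find an $a$ for which
$$X(t)=e(\xi_0t)\,\phi_m(t)\,P^\flat\big(e((t+a)/m)\big)$$
satisfies $|\hat X(\xi)|\gtrsim1$.

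This filter is admissible for the word obtained by setting $\chi(t_0)=0$ and rotating by $a$. That map on words is at most $m^2$-to-one and changes probabilities by a bounded factor. Its domain has overwhelming probability, so its image has probability at least $m^{-3}$. ∎

### 5.5 Frequencies Away from the Edge of the Band

For a pattern on $[0,R)$, define a Hermitian form on $\mathbb C^R$ by
$$Q(f)=\min_{\operatorname{supp}g\subset\widetilde T^1}\Big\{\sum_{0\le t<R,\ \chi(t)=0}|f(t)+Fg(t)|^2+e^{-\log^9N}\|g\|_2^2\Big\}.$$
Then $0\preceq Q\preceq I$. If $X$ is admissible, the identity $\langle f,X\rangle=\langle f+Fg,X\rangle-\langle Fg,X\rangle$ gives $|\langle f,X\rangle|\lesssim N^\kappa Q(f)^{1/2}$.

**Lemma 13.** *There is a set $\mathcal G$ of patterns with $\mathbb P(\mathcal G^c)\le m^{-9}$ such that $Q\preceq m^{15}\Sigma$ on $\mathcal G$, where $\Sigma:=N^{-4\kappa}I+\mathbb E[Q1_{\mathcal G}]$.*

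*Proof.* Choose $\mathcal G$ to minimize $\log\det\Sigma+m^{15}\mathbb P(\mathcal G^c)$. Comparison with the set of all patterns gives $m^{15}\mathbb P(\mathcal G^c)\le R\log(2N^{4\kappa})$. Deleting a pattern $\chi$ from $\mathcal G$ lowers $\log\det\Sigma$ by at least $\mathbb P(\chi)\operatorname{tr}(\Sigma^{-1}Q)$. Minimality forces $\operatorname{tr}(\Sigma^{-1}Q)\le m^{15}$. ∎

Define the deterministic function $\sigma(\xi)=\Sigma(e_\xi)^{1/2}\ge N^{-2\kappa}$. Then
$$|\hat X(\xi)|\lesssim N^\kappa\sigma(\xi)\quad\text{for all }\xi,\text{ whenever }X\text{ is admissible for a pattern in }\mathcal G.\tag{17}$$
The event in Lemma 12 has probability greater than $\mathbb P(\mathcal G^c)$, so it meets $\mathcal G$. Hence
$$\sigma(\xi)\gtrsim N^{-\kappa}\qquad\big(m^{-4}\le\xi\le D/(2N)\big).\tag{18}$$

Write $\|h\|_\sigma^2=\sum_j\sigma(j/N)^2|h_j|^2$. If $\Gamma$ is a form on $\mathbb C^R$ that depends on the pattern, let $\Gamma_a(f)$ be its value when both the pattern and $f$ are read starting from $a$.

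**Lemma 14.** *Let $\Gamma\succeq0$ depend only on $\chi$ in $[-R,2R)$, and suppose that always $\Gamma(e_\xi)\le\sigma(\xi)^2$ for all $\xi$. With high probability, all $N/m^{60}$-sparse vectors $h$ satisfy*
$$\Big|\sum_{a\in\mathbb Z_N}\Gamma_a(Fh)-\sum_j\mathbb E\Gamma(e_{j/N})\,|h_j|^2\Big|\le m^{-19}\|h\|_\sigma^2.$$

*Proof.* By stationarity and orthogonality of characters, the second sum is the expectation of the first. It is at most $\|h\|_\sigma^2$.

Write $\Gamma$ as a sum of $R$ forms of rank at most one. Split $\mathbb Z_N$ into at most $6R$ classes of $3R$-separated points. Each rank-one term and each class give independent vectors. In the variables $\sigma(j/N)h_j$, these satisfy the hypotheses of the Rudelson–Vershynin bound. The total expected deviation is at most $CR^2m^{-30}\log^2N=o(m^{-19})$. Apply Markov's inequality. ∎

Let $h$ be any $N/m^{60}$-sparse unit vector supported outside the band. Let $g$, supported in the band, minimize $\|A(g+h)\|_2$. Put
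$$f=F(g+h),\qquad\varepsilon=\|A(g+h)\|_2+N^{-2\kappa}.$$
Since $\|Ag\|_2\le1$, (14) gives $\|g\|_2\le e^{\log^8N}$. Testing each $Q_a$ with the corresponding translate of $Fg$ gives $\sum_aQ_a(Fh)\lesssim\varepsilon^2$.

Apply Lemma 14 to $\Gamma=m^{-15}Q1_{\mathcal G}$, and note that $\sigma(\xi)^2=\mathbb E[Q(e_\xi)1_{\mathcal G}]+RN^{-4\kappa}$. Together with (18), this shows that, with high probability and uniformly in $h$,
$$\|h\|_\sigma\lesssim\varepsilon,\qquad\|h_{[J,D/2]}\|_2\lesssim N^\kappa\varepsilon,\qquad J:=\lceil N/m^4\rceil.\tag{19}$$

### 5.6 Frequencies Next to the Band

Short filters cannot separate the frequencies in $[0,J)$ from the band. Instead we bound a local average of $f$ at most times, and then use analyticity. For $x\in[0,1)$, put $\phi^x=\phi_{m^3}(\cdot-x)$.

**Lemma 15.** *There is a deterministic $H\lesssim N^\kappa$ such that, with probability at least $1-4m^{-5}$,*
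$$\big|\widehat{\phi^x(\Theta-1)}(\xi)\big|\le H\sigma(\xi)\qquad\text{for all }x\in[0,1)\text{ and all }\xi.\tag{20}$$

*Proof.* The filter $X[\chi]=\phi^x\Theta$ depends only on $\chi$ in $I_0=[-m,m^3+m]$. Let $\mathcal G_1$ be the event that the pattern lies in $\mathcal G$ and all words in $I_0$ are proper. Then $\mathbb P(\mathcal G_1^c)\le2m^{-9}$.

Put $k=\lceil3\kappa/\eta\rceil$, which is a constant. By (15) and (F2), the filters $e_{i/m^2}X[\chi]$ with $1\le i\le k$ are admissible on $\mathcal G_1$.

Suppose that $\chi,\chi'\in\mathcal G_1$ differ only at $t_0$. Then $X[\chi]-X[\chi']$ is supported in $|t-t_0|<m$. Multiply this difference by the identity
$$1=\Big(1-e\Big(\frac{t-t_0}{m^2}\Big)\Big)^k-\sum_{i=1}^k(-1)^i\binom ki e\Big(\frac{i(t-t_0)}{m^2}\Big).$$
The first term is at most $(2\pi/m)^k\le N^{-2\kappa}\le\sigma$ on the support. The other terms are controlled by (17). Hence
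$$|\widehat{X[\chi]}-\widehat{X[\chi']}|\lesssim N^\kappa\sigma.$$

Let $\chi^*$ be an independent copy of $\chi$. For each $0\le b<m$, start from $\chi(\cdot-b)$ and replace its coordinates in $I_0$ by those of $\chi^*$, one at a time. At most $2m^4$ patterns occur in all, and each has the law of $\chi$. So they all lie in $\mathcal G_1$ with probability at least $1-4m^{-5}$.

Every chain ends at the same filter $X[\chi^*]$. Summing along the chains gives
$$|\widehat{X[\chi]}-\widehat{X[\chi(\cdot-b)]}|\lesssim N^\kappa\sigma\qquad(0\le b<m).$$
Average over $b$ with weights $\phi_m(b)$. By (F1), the average of $X[\chi(\cdot-b)]$ is $\phi^x$ up to a negligible error. This proves (20). ∎

Call $[a,a+1)\subset\mathbb R/N\mathbb Z$ *good* if (20) holds for the pattern read from $a$, and *bad* otherwise. These events are independent at mutual distances of at least $2m^3$. An interval of length $m^4$ therefore contains $\lceil2/\eta\rceil$ such separated bad integers with probability at most $(4/m)^{2/\eta}=o(1/N)$. So, with high probability, the bad set occupies a fraction $O_\eta(1/m)$ of every interval of length $m^4$. Also, with high probability, all words are proper.

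Let $\Phi(y)=\langle f,\phi\rangle$, where $\phi=\phi_{m^3}(\cdot-y)$. We split it as
$$\Phi(y)=\langle f,\phi\Theta\rangle-\langle Fh,\phi(\Theta-1)\rangle-\langle Fg,\phi(\Theta-1)\rangle.$$
The first term involves only sampled values of $f$, so its $L^2$ norm in $y$ is $\lesssim N^\kappa\varepsilon$. The third is negligible, by (F2) and the bound on $\|g\|_2$. For the second, apply Lemma 14 to
$$\Gamma(u)=H^{-2}\,1_{\{(20)\text{ holds}\}}\int_0^1|\langle u,\phi^x(\Theta-1)\rangle|^2\,dx.$$
It shows that the square of the second term has integral at most $2H^2\|h\|_\sigma^2$ over the good set. By (19),
$$\int_{\rm good}|\Phi(y)|^2\,dy\lesssim N^{2\kappa}\varepsilon^2.\tag{21}$$

By (15), with the indices of $g+h$ read modulo $N$,
$$\Phi(y)=N^{-1/2}\sum_{j\in\mathbb Z}(g+h)_j\,\varphi_j\,e(jy/N),\qquad\varphi_j=\hat\varphi(-m^3j/N).$$
Here $|\varphi_j|\le1$ for all $j$, and $|\varphi_j|\ge\frac12$ for $0\le j<J$. The terms with $|j|\ge N/m^2$ have negligible sum, and the terms with $J\le j<N/m^2$ are controlled by (19). Thus (21) remains true if we keep only the terms with $-B\le j<J$.

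Identify $\mathbb R/N\mathbb Z$ with the unit circle, equipped with normalized measure. We have shown that the polynomial
$$P(z)=\sum_{-B\le j<J}\overline{(g+h)_j\varphi_j}\;z^{J-1-j}$$
has $L^2$ norm $\lesssim N^\kappa\varepsilon$ on the good set. On the whole circle its $L^2$ norm is at most $2e^{\log^8N}$.

Let $O$ be the outer function with modulus $1$ on the good set and $e^{-\log^9N}$ on the bad set. Then $\|OP\|_{H^2}\lesssim N^\kappa\varepsilon$.

In the variable $y$, the Poisson kernel at radius $1-1/J$ is at most $Cm^4/(m^8+y^2)$ for $|y|\le N/2$. The bad set therefore has harmonic measure $O_\eta(1/m)$ from every point of the circle of that radius. Since $\log^9N=o(m)$, we have $|O|\ge\frac12$ on this circle. Parseval's identity there gives
$$\sum_i|P_i|^2(1-1/J)^{2i}\le4\|OP\|_{H^2}^2,$$
where $P_i$ are the coefficients of $P$. The first $J$ coefficients are the numbers $\overline{h_j\varphi_j}$ with $0\le j<J$. Hence $\|h_{[0,J)}\|_2\lesssim N^\kappa\varepsilon$, and with (19),
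$$\|h_{[0,D/2]}\|_2\lesssim N^\kappa\varepsilon.$$

Finally, the reflection $x_j\mapsto\overline{x_{D-1-j}}$ preserves the band, sparsity and $\|Ax\|_2$. Our estimates are uniform in $h$, so the same bound holds for the other half of $h$. Therefore
$$1=\|h\|_2\lesssim N^\kappa\|A(g+h)\|_2+N^{-\kappa}.$$
For small $\eta$ the last term can be absorbed, and $\tau_{N/m^{60}}\gtrsim N^{-\kappa}$ follows. This completes the proof of Theorem 7. ∎

## References

[1] A. S. Bandeira, K. Scheinberg and L. N. Vicente. On partial sparse recovery. arXiv:1304.2809.

[2] R. Chartrand. Exact reconstruction of sparse signals via nonconvex minimization. *IEEE Signal Process. Lett.* 14, 2007.

[3] L. Chiarini, M. Jara and W. M. Ruszel. Constructing fractional Gaussian fields from long-range divisible sandpiles on the torus. arXiv:1808.06078.

[4] J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *J. Comput. System Sci.* 68, 2004.

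[5] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.

[6] M. P. Friedlander, H. Mansour, R. Saab and Ö. Yılmaz. Recovering compressively sampled signals using partial support information. *IEEE Trans. Inform. Theory* 58, 2012.

[7] H. Ge, W. Chen and M. K. Ng. New RIP bounds for recovery of sparse signals with partial support information via weighted $\ell_p$-minimization. *IEEE Trans. Inform. Theory* 66, 2020.

[8] N. Ghadermarzy, H. Mansour and Ö. Yılmaz. Non-convex compressed sensing using partial support information. arXiv:1311.3773.

[9] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. *Proc. SODA*, 2016.

[10] J. Komlós, P. Major and G. Tusnády. An approximation of partial sums of independent RV's and the sample DF, I. *Z. Wahrsch. Verw. Gebiete* 32, 1975.

[11] L. Levine, M. Murugan, Y. Peres and B. E. Ugurcan. The divisible sandpile at critical density. arXiv:1501.07258.

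[12] H. Mansour and R. Saab. Recovery analysis for weighted $\ell_1$-minimization using a null space property. arXiv:1412.1565.

[13] H. Rauhut. Compressive sensing and structured random matrices. In *Theoretical Foundations and Numerical Methods for Sparse Recovery*, de Gruyter, 2010.

[14] E. A. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* 187, 1996.

[15] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61, 2008.

[16] R. Saab and Ö. Yılmaz. Sparse recovery by non-convex optimization – instance optimality. *Appl. Comput. Harmon. Anal.* 29, 2010.

[17] A. I. Sakhanenko. Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. *Trudy Inst. Mat. (Novosibirsk)* 3, 1984.

[18] R. Shah and J. Urschel. On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices. arXiv:2604.15135.

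[19] T. Tao. An uncertainty principle for cyclic groups of prime order. *Math. Res. Lett.* 12, 2005.

[20] G. H. Tucci and P. A. Whiting. Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices. arXiv:1202.3184.

[21] N. Vaswani and W. Lu. Modified-CS: modifying compressive sensing for problems with partially known support. *IEEE Trans. Signal Process.* 58, 2010.
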